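\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ls}{l_{\star}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Mean Square Error Bound for Multilevel MCMC
for Partially Observed McKean--Vlasov Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the multilevel Markov chain Monte Carlo (MCMC) estimator of Jasra and Wu
for posterior expectations in partially observed McKean--Vlasov diffusions, and give
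a short, self-contained proof of their mean square error bound. The original proof
rests on a strong estimate for a mixed difference, in the time step $\Delta$ and the
number of particles $N$, of four coupled processes. We show that this estimate can be
avoided. The mixed difference of the posteriors is $\cO(\Delta)$ when its terms are
paired in one way and $\cO(1/N)$ when they are paired in the other, so it is
$\cO(\sqrt{\Delta/N})$. Both rates come from one backward induction for the Euler
particle system, which uses two derivatives and no ellipticity. The resulting bound
is sharper than the original: the same algorithm attains a mean square error of
$\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-4}\log(\epsilon)^2)$, in place of
$\cO(\epsilon^{-6})$.
\end{abstract}

\section{Introduction}

We study Bayesian inference for the static parameters of a McKean--Vlasov (MV)
stochastic differential equation (SDE) that is observed with noise at finitely many
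times. Jasra and Wu \cite{jw} discretize time, replace the law of the process by a
particle approximation \cite{szn}, and sample the resulting posteriors by particle
MCMC \cite{adh}. They combine several discretizations by multilevel Monte Carlo
\cite{giles}, using the change of measure of \cite{jklz}. Their main result,
\cite[Theorem 4.1]{jw}, bounds the mean square error (MSE) of this estimator.

The delicate part of that theorem is the bias created by using a different number of
particles $N_l$ at each time step $\Delta_l$. In \cite{jw} this bias is expanded by a
six-term identity for four ratios. The terms are then controlled by strong estimates,
imported from \cite[Lemmas A.5 and A.7]{aj}, for four coupled processes and their
mixed second difference. The MCMC errors are treated by reference to earlier work,
including \cite{jklz}, and weak order one of the Euler scheme is quoted as standard.
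Ning and Wu \cite{nw} keep the same decomposition of the error when they extend the
theorem to diffusion coefficients that depend on the law, a case that we do not treat.

In this note the mixed estimate is replaced by the inequality
\begin{equation}\label{eq:min}
\min\{\Delta_l,1/N_l\}\le \Delta_l^{1/2}/N_l^{1/2}.
\end{equation}
To use it we need two ordinary weak error bounds: $\cO(1/N)$ uniformly in the time
step, and $\cO(\Delta_l)$ uniformly in $N$. A bound of the second kind is needed in
any case, for the bias at the finest level. We obtain the following.
\begin{itemize}
\item A proof of \cite[Theorem 4.1]{jw} that uses no mixed strong estimate, no strong
propagation of chaos and no four-ratio identity. Beyond textbook stochastic calculus,
it cites only the unbiasedness of the particle filter and Doeblin's theorem.
\item A proof of the two weak rates with only the two derivatives that \cite{jw}
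assumes. The $\cO(1/N+\Delta_l)$ bounds of \cite{bj,fs} require Lipschitz second
derivatives, and the bias bounds of \cite{aj} require smooth coefficients, so they
could not simply be quoted.
\item A smaller bias term, and hence a lower cost, for the unchanged algorithm.
\end{itemize}

The tools have precedents. Telescoping a weak error along a value function is due to
Talay and Tubaro \cite{tt}. Haji-Ali, Hoel and Tempone \cite{hht} obtain the rate
$1/N$ in continuous time from three derivatives of the value function of the particle
system. Their work is the closest to Lemmas \ref{lem:value} and \ref{lem:N}, where we
work in discrete time with two derivatives. Lemma \ref{lem:h} uses the duality method
of \cite{ckl} and, as in \cite{bj}, freezes a Hessian at an earlier time instead of
differentiating it. The estimate \eqref{eq:energy} that permits this is a discrete
analogue of Zhang's $L^2$-regularity for backward SDEs \cite{zhang}. It was already
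suggested in \cite[Section 3.4]{aj} that better weak error bounds could help to lower
the cost.

Sections \ref{sec:problem} and \ref{sec:method} recall the model and the estimator of
\cite{jw}. Section \ref{sec:theory} states the theorem and deduces it from the lemmas
proved in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model}

For $\theta\in\Theta\subseteq\R^{d_\theta}$, the signal starts at a fixed
$x_0\in\R^d$ and solves
\begin{equation}\label{eq:sde}
dX_t=a_\theta\big(X_t,\overline\xi_\theta(X_t,\mu_t)\big)dt+\sigma(X_t)dW_t,
\qquad
\overline\xi_\theta(x,\mu)=\int\xi_\theta(x,x')\mu(dx').
\end{equation}
Here $\mu_t$ is the law of $X_t$, $W$ is a $d$-dimensional Brownian motion and
$\xi_\theta$ is real-valued. The observation $y_k$ at time $k\in\{1,\dots,T\}$ has
likelihood $G_\theta(X_k,y_k)$, and $\theta$ has prior density $\nu$. With
$\mathbf G_\theta(x_{1:T})=\prod_{k=1}^TG_\theta(x_k,y_k)$, the quantity to be
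estimated is
\begin{equation}\label{eq:post}
\pi(\varphi)=
\frac{\int_\Theta\E_\theta[\varphi(\theta,X_{1:T})\mathbf G_\theta(X_{1:T})]\,\nu(\theta)d\theta}
{\int_\Theta\E_\theta[\mathbf G_\theta(X_{1:T})]\,\nu(\theta)d\theta}.
\end{equation}

\subsection{Time Discretization}

For $l\in\N_0$ put $\Delta_l=2^{-l}$ and
$\tau_l(s)=\Delta_l\lfloor s/\Delta_l\rfloor$. The Euler--Maruyama scheme at level
$l$ evaluates the coefficients of \eqref{eq:sde} at time $\tau_l(s)$ instead of $s$.
We include continuous time as the level $l=\infty$, with $\tau_\infty(s)=s$.

\section{Methodology}\label{sec:method}

\subsection{Approximating the Laws}

Let $W^0,W^1,\dots$ be independent Brownian motions. For $l\in\N_0\cup\{\infty\}$,
$N\in\N\cup\{\infty\}$ and $i\in\N_0$, define
\begin{equation}\label{eq:system}
X^{l,N,i}_t=x_0+\int_0^t a_\theta\Big(X^{l,N,i}_{\tau_l(s)},
\overline\xi_\theta\big(X^{l,N,i}_{\tau_l(s)},\mu^{l,N}_{\tau_l(s)}\big)\Big)ds
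+\int_0^t\sigma\big(X^{l,N,i}_{\tau_l(s)}\big)dW^i_s,
\end{equation}
where $\mu_s^{l,N}=\frac1N\sum_{j=1}^N\delta_{X_s^{l,N,j}}$ for finite $N$, and
$\mu_s^{l,\infty}$ is the law of $X_s^{l,\infty,0}$. The coefficients will be bounded
and Lipschitz, so these equations have unique strong solutions.

For finite $N$, particles $1,\dots,N$ approximate the law. Particle $0$ is the signal:
it is driven by their empirical measure and does not affect them. For $N=\infty$ the
particles are i.i.d., and the $i$th is a function of $W^i$ alone. We write
$\pi^{l,N}(\varphi)$ for \eqref{eq:post} with $X$ replaced by $X^{l,N,0}$, so that
$\pi^{\infty,\infty}=\pi$. In \cite{jw}, $\pi^{l,N}$ and $\pi^{l,\infty}$ are denoted
$\overline\pi^{l,N}$ and $\overline\pi^{l}$.

\subsection{Markov Chain Monte Carlo Approach}\label{sec:mcmc}

Fix finite $l$ and $N$. Given $\theta$, simulate particles $1,\dots,N$. Conditionally
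on them, run a bootstrap particle filter with $M$ samples for particle $0$, with
weights $G_\theta(\cdot,y_k)$. The filter returns the product $\widehat p$ of its $T$
average weights, and one trajectory $u$ drawn according to its final weights. Let
$\Lambda_\theta$ be the law of $(\widehat p,u)$, and let $x=x_{1:T}$ be the values of
$u$ at the observation times. The unbiasedness of the particle filter
\cite[Proposition 7.4.1]{dm}, applied conditionally on particles $1,\dots,N$ and then
averaged, states that for bounded measurable $f$
\begin{equation}\label{eq:unbiased}
\int\widehat p\,f(x)\,d\Lambda_\theta
=\E_\theta\big[(f\mathbf G_\theta)(X^{l,N,0}_{1:T})\big].
\end{equation}

The Markov chain has state $(\theta,\widehat p,u)$. It is started by drawing $\theta$
from the prior and running the filter, that is, from the law
$\eta=\nu(\theta)d\theta\,\Lambda_\theta$. Its kernel $K_l$ proposes
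$\theta'\sim r(\theta,\cdot)$ and $(\widehat p',u')\sim\Lambda_{\theta'}$, and accepts
with probability
\[
\min\left\{1,\frac{\widehat p'\,\nu(\theta')\,r(\theta',\theta)}
{\widehat p\,\nu(\theta)\,r(\theta,\theta')}\right\}.
\]
This is the Metropolis--Hastings kernel for the probability measure
$\Pi\propto\widehat p\,\eta$, which is therefore invariant. By \eqref{eq:unbiased},
$\Pi(\varphi)=\pi^{l,N}(\varphi)$. For a run $Z_0,\dots,Z_{I_l}$ at level $l$ we write
$A_lf=(I_l+1)^{-1}\sum_{j=0}^{I_l}f(Z_j)$.

\subsection{Bi-Level MCMC}

The bi-level chain, with kernel $\check K_l$, is the same construction applied to the
pair of systems $(X^{l,N},X^{l-1,N})$, which share their Brownian motions. The filter
weights are now $\frac12\{G_\theta(x_k,y_k)+G_\theta(\widetilde x_k,y_k)\}$, and we
denote their product over $k$ by $\mathbf H_\theta(x,\widetilde x)$. We again write
$\eta$ for the initial law and $\Pi\propto\widehat p\,\eta$ for the invariant law. By
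the analogue of \eqref{eq:unbiased}, for bounded $f=f(\theta,x,\widetilde x)$,
\begin{equation}\label{eq:bitarget}
\Pi(f)\propto\int_\Theta\E_\theta\big[\big(f(\theta,\cdot)\mathbf H_\theta\big)
(X^{l,N,0}_{1:T},X^{l-1,N,0}_{1:T})\big]\nu(\theta)d\theta .
\end{equation}
Define two $\R^2$-valued functions and the ratio map by
\[
V=\frac{\mathbf G_\theta(x)}{\mathbf H_\theta(x,\widetilde x)}\big(\varphi(\theta,x),1\big),
\qquad
\widetilde V=\frac{\mathbf G_\theta(\widetilde x)}{\mathbf H_\theta(x,\widetilde x)}
\big(\varphi(\theta,\widetilde x),1\big),
\qquad
\psi(v_1,v_2)=\frac{v_1}{v_2}.
\]
Then \eqref{eq:bitarget} gives $\psi(\Pi(V))=\pi^{l,N}(\varphi)$ and
$\psi(\Pi(\widetilde V))=\pi^{l-1,N}(\varphi)$.

\subsection{Final Algorithm}

Run the chain of Section \ref{sec:mcmc} at a level $\ls$, and a bi-level chain at each
level $\ls+1,\dots,L$. The runs are independent, and level $l$ uses $N_l$ particles
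and $I_l$ iterations. The estimator is\footnote{We correct two misprints in \cite{jw}.
The sum is printed there as starting at $\ls$, although the bi-level chains start at
$\ls+1$, and the factor $\Delta_l$ is missing from the drift in the displayed Euler
steps.}
\[
\widehat{\pi(\varphi)}=A_{\ls}\varphi
+\sum_{l=\ls+1}^L\big\{\psi(A_lV)-\psi(A_l\widetilde V)\big\}.
\]

\section{Theory}\label{sec:theory}

Write $\mathcal B_b$ for the bounded measurable functions, and $\mathcal C_b^2$ for the
twice continuously differentiable functions with bounded first and second derivatives.
Assumptions (A1--3) are listed in Appendix \ref{app}. The following is
\cite[Theorem 4.1]{jw}, together with a refinement.

\begin{theorem}\label{thm}
Assume (A1--3) and let
$\varphi\in\mathcal C_b^2(\Theta\times\R^{dT})\cap\mathcal B_b(\Theta\times\R^{dT})$.
There is a $C<\infty$ such that, for all positive integers $\ls<L$ and
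$N_{\ls},I_{\ls},\dots,N_L,I_L$,
\begin{align*}
\E\Big[\big(\widehat{\pi(\varphi)}-\pi(\varphi)\big)^2\Big]\le C\Bigg(
&\frac1{I_{\ls}+1}+\sum_{l=\ls+1}^L\frac{\Delta_l}{I_l+1}
+\sum_{\substack{l,q=\ls+1\\ l\ne q}}^L
\frac{\Delta_l^{1/2}}{I_l+1}\frac{\Delta_q^{1/2}}{I_q+1}\\
&+\frac1{N_{\ls}}+\bigg(\sum_{l=\ls+1}^L\frac{\Delta_l^{1/2}}{N_l^{1/2}}\bigg)^2
+\Delta_L^2\Bigg).
\end{align*}
Moreover, the two terms that involve the particle numbers can be replaced by
\[
\frac1{N_{\ls}^2}+\bigg(\sum_{l=\ls+1}^L\min\{\Delta_l,1/N_l\}\bigg)^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:min} it is enough to prove the refined bound. We omit the argument
$\varphi$ of the posteriors. Define the sampling errors and the mixed differences
\begin{align*}
\cE_{\ls}&=A_{\ls}\varphi-\pi^{\ls,N_{\ls}},\\
\cE_l&=\psi(A_lV)-\psi(A_l\widetilde V)-(\pi^{l,N_l}-\pi^{l-1,N_l}),&&l>\ls,\\
\beta_l&=\pi^{l,N_l}-\pi^{l-1,N_l}-\pi^{l,\infty}+\pi^{l-1,\infty},&&l>\ls .
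\end{align*}
Then $\widehat{\pi(\varphi)}-\pi=\cE_{\ls}+\sum_{l>\ls}\cE_l+B$, where
\[
B=(\pi^{\ls,N_{\ls}}-\pi^{\ls,\infty})+\sum_{l=\ls+1}^L\beta_l+(\pi^{L,\infty}-\pi).
\]
The runs are independent, so
$\E[(\sum_{l>\ls}\cE_l)^2]=\sum_{l}\E[\cE_l^2]+\sum_{l\ne q}\E[\cE_l]\E[\cE_q]$, with
$l,q>\ls$. Lemma \ref{lem:mcmc} therefore bounds the contribution of the sampling
errors by the first three terms in the theorem.

To bound $B$, apply Lemmas \ref{lem:N} and \ref{lem:h} to
$F=\varphi(\theta,\cdot)\mathbf G_\theta$ and to $F=\mathbf G_\theta$, and integrate
over $\theta$. The numerators in \eqref{eq:post} are bounded and the denominators are
bounded away from zero. Hence, for $l,N\in\N$,
\begin{equation}\label{eq:two}
|\pi^{l,N}-\pi^{l,\infty}|\le C/N,\qquad |\pi^{l,N}-\pi^{l-1,N}|\le C\Delta_l .
\end{equation}
By the first inequality, the second extends to $N=\infty$. Pairing the four terms of
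$\beta_l$ by level gives $|\beta_l|\le C/N_l$, and pairing them by particle number
gives $|\beta_l|\le C\Delta_l$. Finally, $\pi^{l,\infty}\to\pi$ by Lemma
\ref{lem:strong}, so $|\pi^{L,\infty}-\pi|\le C\sum_{l>L}\Delta_l=C\Delta_L$. Thus
\[
|B|\le C\Big(\frac1{N_{\ls}}+\sum_{l=\ls+1}^L\min\{\Delta_l,1/N_l\}+\Delta_L\Big).
\qedhere
\]
\end{proof}

The proof also lowers the cost. With $T$, $M$ and $\ls$ fixed, the cost is
$\cO(\sum_lI_l\Delta_l^{-1}N_l^2)$, as in \cite{jw}. For small $\epsilon>0$ take
\[
L=\lceil\log_2(1/\epsilon)\rceil,\qquad N_l=N=\lceil\epsilon^{-1}\rceil,\qquad
I_l=\lceil L\epsilon^{-2}\Delta_l\rceil .
\]
Then $B=\pi^{L,N}-\pi=\cO(\epsilon)$, and the three sampling terms are
$\cO(\epsilon^2)$. The MSE is therefore $\cO(\epsilon^2)$ at cost
$\cO(\epsilon^{-4}\log(\epsilon)^2)$. A single chain at level $L$, with the same $N$
and $\lceil\epsilon^{-2}\rceil$ iterations, attains this MSE at cost
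$\cO(\epsilon^{-5})$. The corresponding costs in \cite{jw} are $\cO(\epsilon^{-6})$
and $\cO(\epsilon^{-7})$.

\appendix
\section{Technical Proofs}\label{app}

The assumptions are as follows.
\begin{itemize}
\item[\textbf{(A1)}] The functions $a_\theta:\R^{d+1}\to\R^d$,
$\xi_\theta:\R^{2d}\to\R$ and $\sigma:\R^d\to\R^{d\times d}$ belong to
$\mathcal C_b^2\cap\mathcal B_b$, with bounds that are uniform in $\theta$.
\item[\textbf{(A2)}] Each map $(\theta,x)\mapsto G_\theta(x,y)$ belongs to
$\mathcal C_b^2\cap\mathcal B_b$, and $\inf_{\theta,x,y}G_\theta(x,y)>0$.
\item[\textbf{(A3)}] There is a $c_0>0$ such that every kernel $K$ among the $K_l$ and
$\check K_l$ satisfies $K(z,\cdot)\ge c_0\lambda_K$ for all $z$, for some probability
measure $\lambda_K$.
\end{itemize}
These are the assumptions of \cite{jw}, without positive definiteness of
$\sigma\sigma^\top$ and reversibility, which we do not use. As there, the notation for
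the kernels suppresses $N_l$, and $c_0$ does not depend on it.

Below, $C$ and the constants implied by $\cO(\cdot)$ may depend on $T$, $d$, the
constants in (A1--3) and the bounds on the test function. They do not depend on
$\theta$, $l$, $N$, the run lengths, or any time or particle index. We drop $\theta$
from the notation and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We
begin with the textbook strong error bound.

\begin{lem}\label{lem:strong}
Assume (A1). For $l\in\N_0$, $N\in\N\cup\{\infty\}$, $i\in\N_0$ and $s,t\in[0,T]$,
\[
\|X_t^{l,N,i}-X_s^{l,N,i}\|_2\le C|t-s|^{1/2},\qquad
\|X_t^{l,N,i}-X_t^{\infty,N,i}\|_2\le C\Delta_l^{1/2}.
\]
In particular, $\|X_t^{l,N,i}-X_t^{l-1,N,i}\|_2\le C\Delta_l^{1/2}$ for $l\ge1$.
\end{lem}

\begin{proof}
The first bound holds because the coefficients are bounded. Let
$f(t)=\sup_i\|X_t^{l,N,i}-X_t^{\infty,N,i}\|_2$. By the Lipschitz property and
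Minkowski's inequality, the integrands in \eqref{eq:system} at levels $l$ and $\infty$
differ by at most $C(f(s)+\Delta_l^{1/2})$ in $L^2$. (When $N=\infty$, write
$\overline\xi$ as an expectation over an independent particle.) It\^o's isometry gives
$f(t)^2\le C\int_0^t(f(s)^2+\Delta_l)ds$, and Gr\"onwall's lemma applies.
\end{proof}

For the next three lemmas fix $l,N\in\N$ and $F\in\mathcal C_b^2(\R^{dT})$. Put
$h=\Delta_l$, $n=T/h$ and $\omega_k^i=W^i_{(k+1)h}-W^i_{kh}$. Let $\E_k$ denote
conditional expectation given all the Brownian motions up to time $kh$. To make $F$ a
function of the final state, we let particle $0$ remember its values at the observation
times. Thus, from now on, $X_k=(X_k^0,\dots,X_k^N)$ denotes the vector with blocks
\[
X_k^0=\big(X^{l,N,0}_{kh\wedge t}\big)_{t=1}^T\in\R^{dT},\qquad
X_k^i=X^{l,N,i}_{kh}\quad(1\le i\le N).
\]
Then $X_n^0=X^{l,N,0}_{1:T}$ and $X_{k+1}=\Phi_k(X_k)$, where
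\[
\Phi_k^i(x)=x^i+h\,b^i(x)+\sigma^i(x^i)\,\omega_k^i .
\]
For $i\ge1$, $b^i(x)=a\big(x^i,\frac1N\sum_{j=1}^N\xi(x^i,x^j)\big)$ and
$\sigma^i=\sigma$. For $i=0$ the same formulas are applied to each of the $T$
components of $x^0$, and the $t$th is multiplied by $\mathbf 1\{kh<t\}$. We suppress
this dependence on $k$.

Let $\partial_i$ denote differentiation in the block $x^i$. With $\delta_{ij}$ the
Kronecker symbol, introduce the weights
\[
w_0=1,\qquad w_1=\dots=w_N=1/N,\qquad \kappa_{ij}=w_i+\delta_{ij},\qquad
w_{ij}=w_j\kappa_{ij}=w_{ji}.
\]
The chain rule and (A1) give
\begin{equation}\label{eq:b}
|\partial_ib^m|\le C\kappa_{im},\qquad
|\partial_i\partial_jb^m|\le C(\kappa_{im}\kappa_{jm}+w_{ij}),
\end{equation}
and summing over $m\in\{0,\dots,N\}$ gives
\begin{equation}\label{eq:w}
\sum_mw_m=2,\qquad \sum_mw_{im}=3w_i,\qquad
\sum_mw_{jm}\kappa_{im}=3w_iw_j+w_{ij}\le4w_{ij}.
\end{equation}
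Define the value functions by $U_n(x)=F(x^0)$ and $U_k(x)=\E[U_{k+1}(\Phi_k(x))]$.

\begin{lem}\label{lem:value}
Assume (A1). Each $U_k$ is twice continuously differentiable, and
\begin{equation}\label{eq:value}
|\partial_iU_k|\le Cw_i,\qquad |\partial_i\partial_jU_k|\le Cw_{ij}.
\end{equation}
Moreover, the bounded random matrices $\Gamma_k^i=w_i^{-1}\partial_i^2U_k(X_k)$ satisfy
\begin{equation}\label{eq:energy}
\sum_{k=0}^{n-1}\|\Gamma^i_{k+1}-\Gamma^i_k\|_2^2\le C .
\end{equation}
\end{lem}

\begin{proof}
The bounds \eqref{eq:value} hold for $k=n$. Suppose that they hold for $U=U_{k+1}$, in
operator norm, with constant $c$. Let $J^i$ be the Jacobian matrix of
$x^i\mapsto\sigma^i(x^i)\omega_k^i$. It is centred, $\E|J^i|^2\le Ch$, and
$\partial_i\Phi_k^m=\delta_{im}(\Id+J^i)+h\,\partial_ib^m$. We may differentiate twice
under the expectation by dominated convergence. We claim that
\begin{align}
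\partial_iU_k&=\E\big[(\Id+J^i)^\top\,(\partial_iU)(\Phi_k)\big]+\cO(chw_i),
\label{eq:d1}\\
\partial_i\partial_jU_k&=\E\big[(\Id+J^i)^\top\,(\partial_i\partial_jU)(\Phi_k)\,
(\Id+J^j)\big]+\cO(chw_{ij}).\label{eq:d2}
\end{align}
By \eqref{eq:b} and \eqref{eq:w}, the terms of the chain rule that contain a derivative
of $b$ total at most $Cch\sum_mw_m\kappa_{im}=3Cchw_i$ in \eqref{eq:d1}. In
\eqref{eq:d2} they total at most $Cch$ times
\[
\sum_m(w_{jm}\kappa_{im}+w_{im}\kappa_{jm})
+\sum_{m,m'}w_{mm'}\kappa_{im}\kappa_{jm'}
+\sum_mw_m(\kappa_{im}\kappa_{jm}+w_{ij})\le30\,w_{ij}.
\]
One further term occurs in \eqref{eq:d2}, when $i=j$. On unit vectors $v,v'$ it equals
\[
\E\big\langle(\partial_iU)(\Phi_k),\,D^2\sigma^i(x^i)(v,v')\,\omega_k^i\big\rangle .
\]
Since $\omega_k^i$ is centred, we may subtract from $(\partial_iU)(\Phi_k)$ its value
at $\omega_k^i=0$. The difference is at most $Ccw_{ii}|\omega_k^i|$, so the term is
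$\cO(chw_{ii})$. This proves the claim.

For a unit vector $v$ we have $\E|(\Id+J^i)v|^2\le1+Ch$. By the Cauchy--Schwarz
inequality, \eqref{eq:d1} and \eqref{eq:d2} show that $U_k$ satisfies \eqref{eq:value}
with constant $(1+Ch)c$. As $(1+Ch)^n\le e^{CT}$, \eqref{eq:value} follows.

For \eqref{eq:energy}, drop the index $i$ and put $\gamma_k=\Gamma_{k+1}-\Gamma_k$. We
now use the Frobenius norm, which is equivalent to the operator norm because the
matrices have size at most $dT$. Take $i=j$ and $x=X_k$ in \eqref{eq:d2}. Since
$w_{ii}\le2w_i$, $\Gamma_{k+1}$ is bounded and $\E_k[J]=0$, we get
\[
\E_k[\gamma_k]=-\E_k[J^\top\gamma_k+\gamma_kJ]+\cO(h),
\qquad\text{so}\qquad
\E\big|\E_k[\gamma_k]\big|\le C\big(h^{1/2}\|\gamma_k\|_2+h\big).
\]
As $\Gamma_k$ is bounded, Young's inequality gives
\begin{align*}
\|\gamma_k\|_2^2
&=\|\Gamma_{k+1}\|_2^2-\|\Gamma_k\|_2^2-2\,\E\langle\Gamma_k,\E_k[\gamma_k]\rangle\\
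&\le\|\Gamma_{k+1}\|_2^2-\|\Gamma_k\|_2^2+\tfrac12\|\gamma_k\|_2^2+Ch .
\end{align*}
Summing over $k$ proves \eqref{eq:energy}.
\end{proof}

The rate in $N$ follows by evaluating the $U_k$ along \emph{independent} particles.

\begin{lem}\label{lem:N}
Assume (A1). Then
$\big|\E[F(X^{l,N,0}_{1:T})]-\E[F(X^{l,\infty,0}_{1:T})]\big|\le C/N$.
\end{lem}

\begin{proof}
Form $\overline X_k$ from particles $0,\dots,N$ of $X^{l,\infty}$, in the same way as
$X_k$ was formed from $X^{l,N}$. The difference to be bounded is
\begin{equation}\label{eq:tele}
\E[U_0(\overline X_0)-U_n(\overline X_n)]
=\sum_{k=0}^{n-1}\E\big[U_{k+1}(\Phi_k(\overline X_k))-U_{k+1}(\overline X_{k+1})\big].
\end{equation}
Fix $k$, and for $0\le i\le N$ and $1\le j\le N$ put
\[
\zeta^{ij}=\xi\big(X^{l,\infty,i}_{kh},X^{l,\infty,j}_{kh}\big)
-\overline\xi\big(X^{l,\infty,i}_{kh},\mu^{l,\infty}_{kh}\big),
\qquad \zeta^i=\frac1N\sum_{j=1}^N\zeta^{ij}.
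\]
These variables are bounded. For $j\ne i$, $\zeta^{ij}$ has conditional mean zero given
all the Brownian motions other than $W^j$. Hence $\zeta^{i1},\dots,\zeta^{iN}$ are
orthogonal, and $\|\zeta^i\|_2^2\le C/N$. Expanding $a$ in its last argument gives
\[
\Phi^i_k(\overline X_k)-\overline X^i_{k+1}=h\alpha^i\zeta^i+\cO(h|\zeta^i|^2),
\]
where $\alpha^i$ is bounded and depends only on $W^i$. By Taylor's formula,
\eqref{eq:value} and \eqref{eq:w}, the $k$th term of \eqref{eq:tele} is
\[
\frac hN\sum_{i=0}^N\sum_{j=1}^N
\E\big[\langle\partial_iU_{k+1}(\overline X_{k+1}),\alpha^i\rangle\,\zeta^{ij}\big]
+\cO(h/N).
\]
Each expectation here is $\cO(w_{ij})$. For $j=i$ this holds because $w_i\le w_{ii}$.
For $j\ne i$, replace the block $\overline X^j_{k+1}$ by $x_0$ inside
$\partial_iU_{k+1}$. This changes the expectation by at most
$Cw_{ij}\E|\overline X^j_{k+1}-x_0|\le Cw_{ij}$. The inner product then no longer
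depends on $W^j$, so the new expectation is zero. Since $\sum_{i,j}w_{ij}\le6$, each of
the $T/h$ terms of \eqref{eq:tele} is $\cO(h/N)$.
\end{proof}

The rate in $h$ follows by pairing $DU_k$ with the error between two levels.

\begin{lem}\label{lem:h}
Assume (A1). Then
$\big|\E[F(X^{l-1,N,0}_{1:T})]-\E[F(X^{l,N,0}_{1:T})]\big|\le Ch$.
\end{lem}

\begin{proof}
Form $\widetilde X_k$ from $X^{l-1,N}$, again at the times $kh$. It obeys the same
recursion as $X_k$, except that the coefficients are evaluated at $\widetilde X_{k'}$,
where $k'=2\lfloor k/2\rfloor$. The error $e_k=\widetilde X_k-X_k$ has $e_0=0$, and
$\|e_k^i\|_2\le Ch^{1/2}$ by Lemma \ref{lem:strong}. So the difference to be bounded is
$\E[DU_n(X_n)e_n]+\cO(h)$. Subtracting the two recursions gives
\[
e_{k+1}^i=\big(D\Phi_k(X_k)e_k\big)^i+h\rho_k(b^i)+\rho_k(\sigma^i)\omega_k^i,
\qquad
\rho_k(g)=g(\widetilde X_{k'})-g(X_k)-Dg(X_k)e_k .
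\]
Since $DU_k(X_k)=\E_k[DU_{k+1}(X_{k+1})D\Phi_k(X_k)]$, telescoping yields
\begin{align}
\E[DU_n(X_n)e_n]
&=\sum_{i=0}^N\sum_{k=0}^{n-1}\E\big\langle\partial_iU_{k+1}(X_{k+1}),\,
h\rho_k(b^i)+\rho_k(\sigma^i)\omega_k^i\big\rangle\nonumber\\
&=h\sum_{i=0}^Nw_i\sum_{k=0}^{n-1}
\E\big[\langle P_k^i,\rho_k(b^i)\rangle+\langle Q_k^i,\rho_k(\sigma^i)\rangle\big],
\label{eq:dual}
\end{align}
where $P_k^i=w_i^{-1}\partial_iU_{k+1}(X_{k+1})$ and
$Q_k^i=\Gamma^i_{k+1}\sigma^i(X_k^i)$ are bounded. The second line is Gaussian
integration by parts in $\omega_k^i$, which enters $X_{k+1}$ only through its $i$th
block. It remains to show that the inner sum in \eqref{eq:dual} is $\cO(1)$.

Let $g$ be $b^i$ or $\sigma^i$. By (A1) and \eqref{eq:b},
$\sum_j\sup|\partial_jg|+\sum_{j,m}\sup|\partial_j\partial_mg|\le C$. Taylor's formula
and Lemma \ref{lem:strong} then show that, up to errors of order $h$ in $L^1$,
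$\rho_k(g)$ equals $g(\widetilde X_{k'})-g(\widetilde X_k)$. This is zero for even $k$,
so each even $k$ contributes $\cO(h)$ to the inner sum. For odd $k$ it equals, with the
same precision,
\[
S_k(g)=-Dg(\widetilde X_{k-1})\big(\widetilde X_k-\E_{k-1}[\widetilde X_k]\big),
\]
and we have $\E_{k-1}[S_k(g)]=0$ and $\|S_k(g)\|_2\le Ch^{1/2}$. When $P_k^i$ and
$Q_k^i$ are paired with $S_k$, we may therefore subtract from them anything known at
time $(k-1)h$. By \eqref{eq:value}, \eqref{eq:w} and Lemma \ref{lem:strong},
\begin{align*}
\big\|P_k^i-w_i^{-1}\partial_iU_{k+1}(X_{k-1})\big\|_2&\le Ch^{1/2},\\
\big\|Q_k^i-\Gamma^i_{k-1}\sigma^i(X^i_{k-1})\big\|_2
&\le C\big(h^{1/2}+\|\Gamma^i_{k+1}-\Gamma^i_{k-1}\|_2\big).
\end{align*}
By the Cauchy--Schwarz and Young inequalities, each odd $k$ thus contributes at most
$C(h+\|\Gamma^i_{k+1}-\Gamma^i_{k-1}\|_2^2)$ in absolute value. By \eqref{eq:energy},
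the inner sum is $\cO(1)$.
\end{proof}

It remains to bound the sampling errors defined in the proof of Theorem \ref{thm}.

\begin{lem}\label{lem:mcmc}
Assume (A1--3) and let $\varphi$ be as in Theorem \ref{thm}. Then
$\E[\cE_{\ls}^2]\le C/(I_{\ls}+1)$ and, for $l>\ls$,
\[
\E[\cE_l^2]\le\frac{C\Delta_l}{I_l+1},\qquad
|\E[\cE_l]|\le\frac{C\Delta_l^{1/2}}{I_l+1}.
\]
\end{lem}

\begin{proof}
Consider the chain at any level $l\ge\ls$. Write $K$ for its kernel and
$\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$. By (A2), $\widehat p$ lies between two
positive constants, so $\eta\le C\Pi$. By invariance, the law of every $Z_j$ is then at
most $C\Pi$. By (A3) and Doeblin's theorem \cite[Theorem 16.2.4]{mt}, the measure
$|K^j(z,\cdot)-\Pi|$ has mass at most $2(1-c_0)^j$ for every $z$. For bounded $f$ with
$\Pi(f)=0$, the Cauchy--Schwarz inequality for this measure gives
\[
(K^jf)^2\le2(1-c_0)^j\big(K^j(f^2)+\Pi(f^2)\big),
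\qquad\text{so}\qquad
\|K^jf\|_\Pi\le2(1-c_0)^{j/2}\|f\|_\Pi .
\]
Now $|\E[f(Z_j)]|\le C\|K^jf\|_\Pi$ and
$|\E[f(Z_i)f(Z_{i+j})]|\le C\|f\|_\Pi\|K^jf\|_\Pi$. Summing,
\begin{equation}\label{eq:avg}
|\E[A_lf]|\le\frac{C\|f\|_\Pi}{I_l+1},\qquad
\E[(A_lf)^2]\le\frac{C\|f\|_\Pi^2}{I_l+1}.
\end{equation}
Taking $f=\varphi-\Pi(\varphi)$ settles the level $\ls$. (At that level any initial law
would do, by the same argument with supremum norms.)

Let $l>\ls$. By (A2), $V$ and $\widetilde V$ take values in a fixed compact rectangle
in $\R\times(0,\infty)$, on which $\psi$ is smooth, and
$|V-\widetilde V|\le C|x-\widetilde x|$. Since $\mathbf H$ lies between two positive
constants, \eqref{eq:bitarget} and Lemma \ref{lem:strong} give
$\|V-\widetilde V\|_\Pi\le C\Delta_l^{1/2}$. Put $v=\Pi(V)$ and $e=A_lV-v$, and define
$\widetilde v$ and $\widetilde e$ likewise. Then
$|v-\widetilde v|\le C\Delta_l^{1/2}$, and Taylor's formula gives $\cE_l=A_lf+R$ with
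\begin{align*}
f&=D\psi(v)(V-v)-D\psi(\widetilde v)(\widetilde V-\widetilde v),\\
R&=\int_0^1(1-s)\big\{D^2\psi(v+se)(e,e)
-D^2\psi(\widetilde v+s\widetilde e)(\widetilde e,\widetilde e)\big\}ds .
\end{align*}
We have $\Pi(f)=0$ and $\|f\|_\Pi\le C\Delta_l^{1/2}$, so $A_lf$ satisfies both of the
required bounds by \eqref{eq:avg}. As $D^2\psi$ is bounded and Lipschitz on the
rectangle and $e$ is bounded,
\[
|R|\le C\big(\Delta_l^{1/2}|e|+|e-\widetilde e|\big)\big(|e|+|\widetilde e|\big).
\]
By \eqref{eq:avg}, the first factor has $L^2$ norm at most
$C\Delta_l^{1/2}(I_l+1)^{-1/2}$. The second factor is bounded, which gives
$\E[R^2]\le C\Delta_l/(I_l+1)$. It also has $L^2$ norm at most $C(I_l+1)^{-1/2}$, which
gives $\E|R|\le C\Delta_l^{1/2}/(I_l+1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adh}
Andrieu, C., Doucet, A. \& Holenstein, R. (2010).
Particle Markov chain Monte Carlo methods.
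\emph{J. R. Stat. Soc. Ser. B}, {\bf 72}, 269--342.

\bibitem{aj}
Awadelkarim, E. \& Jasra, A. (2024).
Multilevel particle filters for partially observed McKean--Vlasov stochastic
differential equations. arXiv:2404.15606.

\bibitem{bj}
Bencheikh, O. \& Jourdain, B. (2018).
Bias behaviour and antithetic sampling in mean-field particle approximations of SDEs
nonlinear in the sense of McKean. arXiv:1809.06838.

\bibitem{ckl}
Cl\'ement, E., Kohatsu-Higa, A. \& Lamberton, D. (2006).
A duality approach for the weak approximation of stochastic differential equations.
\emph{Ann. Appl. Probab.}, {\bf 16}, 1124--1154.

\bibitem{dm}
Del Moral, P. (2004).
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with
Applications}. Springer.

\bibitem{fs}
Frikha, N. \& Song, X. (2025).
On the convergence of the Euler--Maruyama scheme for McKean--Vlasov SDEs.
arXiv:2503.22226.

\bibitem{giles}
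Giles, M. B. (2008).
Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, {\bf 56}, 607--617.

\bibitem{hht}
Haji-Ali, A.-L., Hoel, H. \& Tempone, R. (2021).
Weak convergence analysis in the particle limit of the McKean--Vlasov equations using
stochastic flows of particle systems. arXiv:2101.00886.

\bibitem{jklz}
Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2018).
Bayesian static parameter estimation for partially observed diffusions via multilevel
Monte Carlo. \emph{SIAM J. Sci. Comput.}, {\bf 40}, A887--A902.

\bibitem{jw}
Jasra, A. \& Wu, A. (2025).
Bayesian parameter estimation for partially observed McKean--Vlasov diffusions using
multilevel Markov chain Monte Carlo. arXiv:2504.15588.

\bibitem{mt}
Meyn, S. \& Tweedie, R. L. (2009).
\emph{Markov Chains and Stochastic Stability}, 2nd edition.
Cambridge University Press.

\bibitem{nw}
Ning, N. \& Wu, A. (2026).
Bayesian inference for partially observed McKean--Vlasov SDEs with full distribution
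dependence. arXiv:2601.12515.

\bibitem{szn}
Sznitman, A.-S. (1991).
Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de
Saint-Flour XIX}, 165--251. Springer.

\bibitem{tt}
Talay, D. \& Tubaro, L. (1990).
Expansion of the global error for numerical schemes solving stochastic differential
equations. \emph{Stoch. Anal. Appl.}, {\bf 8}, 483--509.

\bibitem{zhang}
Zhang, J. (2004).
A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, {\bf 14}, 459--488.

\end{thebibliography}

\end{document}
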